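# On the price of local policy updates in adversarial MDPs with bandit feedback: A regret lower bound for POMD

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization learns a Markov decision process (MDP) by running exponential weights separately at every state. For adversarial costs and bandit feedback, Shani et al. (2020) proved that their algorithm POMD has regret $\tilde O(T^{2/3})$ over $T$ episodes, whereas the optimal rate is $\sqrt T$. Later policy optimization methods reach $\tilde O(\sqrt T)$ by adding exploration bonuses. This left open whether POMD needs to be modified or only analyzed more carefully.

We show that the exponent $2/3$ is exact. On one deterministic MDP with five states, POMD with any learning rate $\eta>0$ and any implicit exploration parameter $\gamma\ge0$ has worst-case regret
$$\Omega\big(\min\{1/\eta+\gamma T+\eta T/\gamma,\ T/\ln^3T\}\big).$$
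This holds with known or unknown transitions, and each of the three terms matches the upper bound. The proof builds on the second-order lower bound technique that Mortazavi, Lin and Mehta (2024) developed for an incentive-compatible bandit algorithm. We also show that the obstruction requires costs close to zero. If every cost $c$ is replaced by $(1+c)/2$, then POMD attains $\tilde O(\sqrt T)$ regret without any bonus.

## 1 Introduction

In an adversarial MDP, a learner acts in the same environment for $T$ episodes while the costs change arbitrarily between episodes. Under bandit feedback, it sees only the costs along its own trajectory. Its goal is low regret against the best fixed policy. Methods that solve a convex program over all occupancy measures achieve $\tilde O(\sqrt T)$ regret, with known transitions (Zimin and Neu, 2013) and with unknown ones (Jin et al., 2020).

Policy optimization is a simpler alternative. It evaluates the current policy and then makes a closed-form exponential update at each state (Even-Dar et al., 2009). This is the tabular form of the natural policy gradient (Kakade, 2001). Neu et al. (2010) obtained $\sqrt T$ bandit regret for such a method, assuming that every policy reaches every state with probability bounded away from zero. Shani et al. (2020) removed this assumption and allowed unknown transitions, but the guarantee for their algorithm POMD is $\tilde O(T^{2/3})$.

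Luo et al. (2021) recovered $\tilde O(\sqrt T)$ with a different algorithm, which subtracts *dilated bonuses* from its value estimates. Such bonuses have since become a standard component (Dann et al., 2023; Li et al., 2026; Kulkarni et al., 2026). To our knowledge, no lower bound beyond the generic $\Omega(\sqrt T)$ was known for optimally tuned POMD.

A similar gap arose in incentive-compatible bandit learning, where the algorithm WSU-UX had an $O(T^{2/3})$ guarantee. Mortazavi, Lin and Mehta (2024) proved that guarantee tight. They reversed the inequalities of the potential analysis, which turns its second-order term into a lower bound on regret. They then chose losses that first starve the best arm and later let it recover. We bring this idea to MDPs.

**Main question.** Can any tuning of POMD achieve $o(T^{2/3})$ regret?

**Contribution.** We prove that none can. More precisely, we determine the order of the worst-case regret on a fixed MDP for every pair $(\eta,\gamma)$. Our bounds match up to a constant factor unless the regret is nearly linear, where the gap is at most $\ln^3T$ (Theorems 2 and 5).

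In particular, the regret is $\Omega(T/\ln^3T)$ for every learning rate if $\gamma=0$. The same holds for the usual bandit tuning $\gamma=\Theta(\eta)$ of Neu (2015). In contrast, a tuning with $\gamma=\Theta(\eta)$ gives $\tilde O(\sqrt T)$ regret once the costs are shifted away from zero (Corollary 3).

Our results concern hyperparameters that may depend on $T$ but stay fixed during a run. We do not optimize constants or the dependence on the size of the MDP.

## 2 Model and preliminaries

### 2.1 Problem setting

The MDP has $S$ states arranged in $H$ layers, and $A\ge2$ actions. The first layer consists of one state $o$. Each transition distribution $P(\cdot|s,a)$ is supported on the next layer, and an episode ends after the action in layer $H$. An oblivious adversary fixes costs $c_t(s,a)\in[0,1]$. In episode $t$, the learner follows a policy $\pi_t$ and observes the $H$ visited pairs and their costs.

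Let $\mu^{P,\pi}(s)$ be the probability that $\pi$ visits $s$ under $P$. We write $\mu_t(s)=\mu^{P,\pi_t}(s)$ and $q_t(s,a)=\mu_t(s)\pi_t(a|s)$. For a comparator $\pi^*$, define $\mu^*$ and $q^*$ in the same way, and let
$$\mathcal R_T(\pi^*)=\sum_{t=1}^T\langle q_t-q^*,c_t\rangle .$$
The *regret* is $\max_{\pi^*}\mathbb E[\mathcal R_T(\pi^*)]$. Throughout, $L=\ln T$, and $\mathbb E_t$ denotes expectation given the first $t-1$ episodes.

### 2.2 Preliminaries

POMD handles unknown transitions through confidence sets. Let $n_t(s,a)$ be the number of visits to $(s,a)$ before episode $t$, or $1$ if there are none.

**Definition 1.** Let $\mathcal P_t(s,a)$ be nonempty closed sets of distributions on the next layer, computed from the states and actions of the first $t-1$ episodes. They are *valid* with constant $C_0$ if the following holds with probability at least $1-1/T$. For all $t\le T$ and all $(s,a)$, the set $\mathcal P_t(s,a)$ contains $P(\cdot|s,a)$, and each of its members $P'$ satisfies
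$$|P'(s')-P(s'|s,a)|\le\sqrt{\frac{P(s'|s,a)\,\iota}{n_t(s,a)}}+\frac{\iota}{n_t(s,a)}\quad\text{for all }s',\qquad \iota=C_0L. \tag{1}$$

The empirical Bernstein sets used by Jin et al. (2020) and Shani et al. (2020) are valid when their failure probability is set to $1/T$ (see Jin et al., 2020, Lemmas 2 and 8). When the transitions are known, the singletons $\{P(\cdot|s,a)\}$ are valid. All our results hold for any valid sets. "Large $T$" means $T\ge T_0$, where $T_0$ depends only on $C_0$.

### 2.3 Existing bandit results

We write $P'\in\mathcal P_t$ if $P'(\cdot|s,a)\in\mathcal P_t(s,a)$ for every pair.

> **Algorithm 1: POMD (Shani et al., 2020).** The inputs are $\eta>0$ and $\gamma\ge0$. The policy $\pi_1$ is uniform. For $t=1,\dots,T$:
>
> 1. Follow $\pi_t$, and compute $u_t(s)=\max_{P'\in\mathcal P_t}\mu^{P',\pi_t}(s)$.
> 2. Set $\displaystyle\hat c_t(s,a)=\frac{c_t(s,a)\,\mathbf 1[(s,a)\text{ visited in episode }t]}{u_t(s)\pi_t(a|s)+\gamma}$, or $0$ if the denominator vanishes.
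> 3. Going backward through the layers, compute
> $$\hat Q_t(s,a)=\hat c_t(s,a)+\min_{P'\in\mathcal P_t(s,a)}\langle P',\hat V_t\rangle,\qquad \hat V_t(s)=\langle\pi_t(\cdot|s),\hat Q_t(s,\cdot)\rangle .$$
> In the last layer, $\hat Q_t=\hat c_t$.
> 4. Update $\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp(-\eta\hat Q_t(s,a))$.

The term $\gamma$ in Step 2 is the implicit exploration of Kocák et al. (2014). Shani et al. obtain their bound with $\eta$ of order $T^{-2/3}$ and $\gamma$ of order $T^{-1/3}$.

## 3 Regret lower bound for POMD

### 3.1 Potential analysis view: comparing Exp3, WSU-UX and POMD

In the analysis of Exp3 (Auer et al., 2002), the second moments of the loss estimates are weighted by the learner's own probabilities, which cancel the importance weights. Mortazavi et al. (2024) point out that WSU-UX instead pays for the second moment at the comparator.

POMD has the same feature at the level of states. Its second-order term at $s$ has order $\eta/(\mu_t(s)+\gamma)$ and is weighted by the comparator's probability $\mu^*(s)$. This gives part (a) below, which is an in-expectation form of the bound of Shani et al.

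**Theorem 2.** Let $\eta,\gamma>0$. Let $W=H+12S^2\sqrt{AHT\iota}$, or $W=0$ if the transitions are known.

(a) The regret of POMD is at most
$$\frac{H\ln A}{\eta}+\gamma SAT+\frac{\eta H^3T}{2\gamma}+W.$$

(b) If every cost is at least $b>0$ and $\gamma\ge\eta H^2A/(2b)$, the third term can be omitted.

**Corollary 3.** Give POMD the costs $(1+c_t)/2$, and set $\eta=\sqrt{\ln A/(HSA^2T)}$ and $\gamma=\eta H^2A$. Its regret for the original costs is at most $4A\sqrt{H^3ST\ln A}+2W$.

Part (b) holds because implicit exploration underestimates the comparator's cost at $s$ by at least $b\gamma/(\mu_t(s)+\gamma)$, which cancels the second-order term. Luo et al. (2021) arrange this kind of cancellation with their bonuses, and Zimmert and Marinov (2024) repair WSU-UX similarly by biasing its losses. Our observation is that POMD's estimator already supplies the required bias when costs are bounded away from zero. The proofs are in Appendix C.

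### 3.2 Lower bound proof

**Definition 4.** The MDP $\mathcal M$ has layers $\{o\}$, $\{x,y\}$ and $\{z,z'\}$, actions $\{0,1\}$, and the following deterministic transitions.

| State | Action 0 | Action 1 |
|---|---|---|
| $o$ | to $y$ (*bypass*) | to $x$ (*enter*) |
| $x$ | to $z'$ (*decoy*) | to $z$ |
| $y$ | to $z$ | to $z$ |

Let $R(\eta,\gamma)$ be the supremum, over cost sequences, of the regret of POMD on $\mathcal M$. Our comparator $\pi^*$ will always be the policy that takes action 1 everywhere.

**Theorem 5.** There is an absolute constant $c>0$ such that, for large $T$ and all $\eta>0$ and $\gamma\ge0$,
$$R(\eta,\gamma)\ \ge\ c\min\Big\{\frac1\eta+\gamma T+\frac{\eta T}{\gamma},\ \frac{T}{\ln^3T}\Big\}\ \ge\ c\,T^{2/3}.$$

Here $\eta T/0=\infty$. The second inequality follows from the AM–GM inequality, since for $\gamma>0$ the three terms have product $T^2$. Together with Theorem 2(a), this gives
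$$\inf_{\eta,\gamma}R(\eta,\gamma)=\Theta(T^{2/3}).$$

We divide the hyperparameters into two cases:

- the *non-trivial case*: $10^7L^3/T\le\eta\le1$ and $\gamma\le L^{-3}$;
- the *trivial case*: all other pairs.

Costs at the initial state alone suffice for the first two terms of Theorem 5 and for the trivial case.

**Lemma 6.** For large $T$ and all $\eta>0$ and $\gamma\ge0$:

(a) $R(\eta,\gamma)\ge\min\{T,1/\eta\}/12$.

(b) $R(\eta,\gamma)\ge\min\{\gamma,1\}(T-1)/14$.

(c) If $\eta\ge1$ and $\gamma\le1$, then $R(\eta,\gamma)\ge T/(200L)$.

By rescaling costs, the non-trivial case reduces to two regimes. They differ in the size of $\eta/\gamma$, the scale of an update at a rarely visited state.

**Theorem 7.** There is an absolute constant $c'>0$ such that the following hold for large $T$.

- *Regime I (small updates).* If $\eta\ge8L/T$ and $3L\eta\le\gamma\le L^{-3}$, then $R(\eta,\gamma)\ge c'\eta T/\gamma$.
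- *Regime II (large updates).* If $10^7L^3/T\le\eta\le1$ and $\gamma\le\eta/(1000L)$, then $R(\eta,\gamma)\ge c'T/L^2$.

Appendix A proves Lemma 6 and derives Theorem 5 from these two results.

### 3.3 High-level proof for the non-trivial case

**Definition 8.** The cost sequence has four phases. Costs that are not listed are zero.

- Phase 0 lasts $\lfloor T/4\rfloor$ episodes and has no costs.
- Phase 1 lasts $T_1$ episodes and has $c_t(o,1)=\varphi$.
- Phase 2 lasts $\lfloor T/4\rfloor$ episodes and has $c_t(o,0)=\Delta$, $c_t(x,0)=1$ and $c_t(z,0)=c_t(z,1)=\theta$.
- Phase 3 consists of the remaining episodes and has $c_t(o,0)=1$.

The parameters are as follows.

| | $\theta$ | $\Delta$ | $\varphi$ | $T_1$ |
|---|---|---|---|---|
| Regime I | $1/20$ | $e^{-38}\eta/\gamma$ | $1$ | $\lceil\ln(1/\gamma)/\eta\rceil$ |
| Regime II | $10^{-4}L^{-2}$ | $\theta/100$ | $\theta$ | $\lceil L/(\eta\theta)\rceil$ |

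In both regimes $T_1\le T/4$, so Phase 3 has at least $T/4$ episodes. In Phase 2, the comparator's path costs $\theta$, the bypass costs $\theta+\Delta$, and the decoy costs $1$. In Regime II we also put $m=\eta/(36L)$.

Phase 0 lets the learner estimate the transitions without changing its policy. Let $\varepsilon=32\iota/T$. Call episode $t$ *accurate* if each set $\mathcal P_t(s,a)$ contains the true transition and all its members put mass at most $\varepsilon$ on the wrong successor.

During Phase 0, each pair in the first two layers is visited with probability at least $1/4$, independently across episodes. By Hoeffding's inequality, all six pairs receive at least $T/32$ visits with probability at least $1-1/T$. By (1), all episodes after Phase 0 are therefore accurate with probability at least $1-2/T$.

Since $\varepsilon=O(L/T)$, for large $T$ we have
$$\varepsilon\le\Delta\le\theta/2,\qquad \gamma\le1/10,\qquad \varepsilon\le\gamma\ \text{ in Regime I},\qquad \varepsilon\le m\ \text{ in Regime II}. \tag{2}$$

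Write $\mu_t=\pi_t(1|o)$ and $p_t=\pi_t(1|x)$. We track
$$\alpha_t=\ln\frac{\mu_t}{1-\mu_t},\qquad\beta_t=\ln\frac{p_t}{1-p_t},\qquad\rho_t=\alpha_t+\ln p_t .$$
The potential $\rho_t$ is the log-odds of the comparator's path against the bypass. The decoy is visited with probability
$$w_t=\mu_t(1-p_t)=(1-\mu_t)e^{\rho_t-\beta_t}. \tag{3}$$

Following the approach of Mortazavi et al., we keep the second-order term of the potential and bound it from below. Let $\sigma(v)=1/(1+e^{-v})$. If $\beta_{t+1}=\beta_t+\xi$ for some real $\xi$, then Taylor's formula for $\ln\sigma$ gives
$$\ln\frac{p_{t+1}}{p_t}=(1-p_t)\xi-G_t(\xi),\qquad G_t(\xi)=\int_0^\xi(\xi-v)\,\sigma'(\beta_t+v)\,dv\ \ge0. \tag{4}$$

**Lemma 9 (Second-order loss of the potential).** Consider an accurate episode $t$ of Phase 2 with $\mu_t\le1/10$. Let $J_t$ indicate a visit to the decoy, and let $\xi_t=\eta/(u_t(x)(1-p_t)+\gamma)$. Then
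$$\frac{\eta}{w_t+\varepsilon+\gamma}\le\xi_t\le\frac{\eta}{w_t+\gamma}.$$
Moreover, there is a random variable $\zeta_t\in[0,2\eta\theta]$, equal to zero when $J_t=1$, such that $\mathbb E_t\zeta_t\ge\eta\theta/2$ and the following hold.

- If $J_t=1$, then
$$\beta_{t+1}=\beta_t+\xi_t,\qquad\alpha_{t+1}\le\alpha_t-0.9(1-p_t)\xi_t,\qquad\rho_{t+1}\le\rho_t-G_t(\xi_t)+\varepsilon\xi_t .$$
- If $J_t=0$, then
$$\beta_{t+1}=\beta_t-\zeta_t,\qquad\alpha_{t+1}\le\alpha_t+3\eta\theta,\qquad\rho_{t+1}\le\rho_t+3\eta\Delta .$$

We need one claim for each phase that has costs.

**Claim 1 (Starvation).** With probability at least $1-1/T$, Phase 2 begins with $\beta_t=0$ and with $\alpha_t\le\ln\gamma+3$ in Regime I, or $\alpha_t\le\ln m-1$ in Regime II.

**Claim 2 (The best path stays starved).** With probability at least $1-9/T$, throughout Phase 2 and at the start of Phase 3, we have $\mu_t\le e^6\gamma$ in Regime I and $\mu_t\le m$ in Regime II.

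**Claim 3 (Cost of recovery).** In Regime I, if Phase 3 begins with $\mu_t\le e^6\gamma$, then it contributes at least $(\ln(1/\gamma)-8)/\eta$ to $\mathcal R_T(\pi^*)$.

#### 3.3.1 Proof of Theorem 7

Phase 0 contributes nothing to $\mathcal R_T(\pi^*)$, Phase 1 contributes at least $-\varphi T_1$, and Phase 3 contributes a nonnegative amount. On the event of Claim 2, each episode of Phase 2 contributes at least $(1-\mu_t)\Delta\ge0.9\Delta$. That phase then contributes at least $\Delta T/5$.

Every path costs at most $1$, so $|\mathcal R_T(\pi^*)|\le T$. Accounting for the failure of Claim 2 therefore lowers our bounds by at most $18$.

In Regime I, Claim 3 gives
$$R(\eta,\gamma)\ge-\frac{\ln(1/\gamma)}\eta-1+\frac{\Delta T}5+\frac{\ln(1/\gamma)-8}{\eta}-18\ \ge\ \frac{\Delta T}5-\frac{27}\eta .$$
Lemma 6(a) gives $1/\eta\le12R(\eta,\gamma)$. Hence $R(\eta,\gamma)\ge\Delta T/1625$, which is a constant multiple of $\eta T/\gamma$.

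In Regime II, $\varphi T_1\le L/\eta+1\le\Delta T/10+1$. Hence $R(\eta,\gamma)\ge\Delta T/10-19$, where $\Delta=10^{-6}L^{-2}$. ∎

#### 3.3.2 Why the construction needs a decoy

The lower bound for WSU-UX places a high-variance loss on the comparator itself. In POMD, a cost that the comparator pays at a rarely visited pair is underestimated. When $\gamma\gg\eta$, this bias outweighs the variance.

For this reason, in Phase 2 our comparator pays only at $z$, which is visited in almost every episode. The variance comes from the decoy. Implicit exploration keeps the decoy in use, and each visit to it takes probability away from the comparator's path.

## 4 Showing the claims

Claims 1 and 3 involve only the update at $o$ and follow from one-step recursions. The main work is Claim 2, for which we use an exponential drift bound in the style of Hajek (1982). Put $h=1/(3L)$.

**Lemma 10.** Let $X_t$, for $t\ge t_0$, be determined by the first $t-1$ episodes, with $X_{t_0}\le\lambda$. Let $\tau\in[t_0,T+1]$ be a random time such that $\{t<\tau\}$ is also determined by those episodes. Suppose that for $t_0\le t<\tau$ there are random variables $U_t,D_t\in[0,h]$ such that:

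1. $X_{t+1}\le\max\{X_t,\lambda\}+U_t-D_t$, except on an event of conditional probability at most $T^{-2}$;
2. $\mathbb E_tD_t\ge3\,\mathbb E_tU_t$ whenever $X_t>\lambda$.

Then $\Pr(X_\tau>\lambda+1)\le2/T$ for $T\ge4$.

In Regime I, we apply this lemma to $\alpha_t$, $\beta_t$ and $\rho_t$ together. Near the barrier for $\rho_t$, the decoy is visited with probability of order $\gamma$, and each visit lowers $\rho_t$ by order $(\eta/\gamma)^2$. The resulting loss of order $\eta^2/\gamma$ per episode exceeds the gain $3\eta\Delta$.

In Regime II, one visit to the decoy makes $\mu_t$ extremely small. The decoy regains probability faster than the comparator's path does, so it is visited again before that path can recover.

Appendix B gives the complete proofs of Lemmas 9 and 10 and of the three claims.

## Appendix A: Proof of the main result

### A.1 Trivial case

When only the pairs at $o$ have nonzero costs, all estimated values in later layers vanish. The confidence sets then play no role, since $u_t(o)=1$.

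*Proof of Lemma 6(a).* Let $c_t(o,0)=1$ be the only nonzero cost. Then $\alpha_{t+1}\le\alpha_t+\eta/(1-\mu_t)$. Using $1/\mu_t=1+e^{-\alpha_t}$ and $e^{-v}\ge1-v$, we obtain
$$\frac1{\mu_{t+1}}\ge1+\frac{1-\mu_t}{\mu_t}\Big(1-\frac\eta{1-\mu_t}\Big)=\frac{1-\eta}{\mu_t}. \tag{5}$$
Since $\mu_1=1/2$, it follows that $\mu_{1+k}\le2/3$ whenever $k\eta\le1/4$. Each such episode contributes at least $1/3$ to the regret, and there are at least $\min\{T,1/(4\eta)\}$ of them. ∎

*Proof of Lemma 6(b) and (c).* Let $c_t(o,0)=1$ and $c_t(o,1)=1/2$, with all other costs zero. The regret is $\mathbb E[N]/2$, where $N$ is the number of bypasses. Let $M$ be the number of episodes in which the learner enters and $\alpha_t\ge0$.

When $\alpha_t<0$, a bypass has probability at least $1/2$. The expected number of such episodes is thus at most $2\,\mathbb EN$, and so
$$T\le3\,\mathbb EN+\mathbb EM. \tag{6}$$

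Entering lowers $\alpha_t$ by at least $\delta=\eta/(2+2\gamma)$, while a bypass raises it by $\eta/(1-\mu_t+\gamma)$. Consider $\max\{\alpha_t,-\delta\}$. It starts at $0$, never falls below $-\delta$, and drops by at least $\delta$ in each episode counted by $M$. Therefore
$$M\le1+2(1+\gamma)\sum_{t}\frac{\mathbf 1[\text{bypass in episode }t]}{1-\mu_t+\gamma}. \tag{7}$$
For $\gamma>0$, (6) and (7) give $T-1\le(5+2/\gamma)\,\mathbb EN$. This proves (b); for $\gamma=0$ it is immediate.

For (c), with probability at least $1-1/T$ no bypass occurs in an episode with $\alpha_t>2L$. On the complementary event we use $M\le T$. Taking expectations in (7) then gives
$$\mathbb EM\le2+4\,\mathbb E\,|\{t:\alpha_t\le2L\}|.$$
Since $\delta\ge1/4$, each stretch of episodes up to the next bypass contains at most $8L+1$ episodes with $\alpha_t\in[0,2L]$. There are at most $N+1$ stretches. Hence (6) yields
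$$T\le11\,\mathbb EN+2+4(8L+1)(\mathbb EN+1)\le50L(\mathbb EN+1),$$
which proves (c). ∎

### A.2 Non-trivial case

*Proof of Theorem 5.* By Lemma 6(a) and (b), it suffices to show that
$$R(\eta,\gamma)=\Omega\big(\min\{\eta T/\gamma,\ T/L^3\}\big).$$
In the trivial case, Lemma 6 already gives $\Omega(T/L^3)$. In the non-trivial case, Theorem 7 applies directly unless $\eta/(1000L)<\gamma<3L\eta$.

In this remaining range, let $\kappa=\gamma/(3L\eta)$, so that $1/(3000L^2)<\kappa<1$. Multiplying all costs by $\kappa$ multiplies every $\hat Q_t$ by $\kappa$. Thus POMD with rate $\eta$ on the scaled costs behaves exactly as POMD with rate $\kappa\eta$ on the original costs, and
$$R(\eta,\gamma)\ge\kappa R(\kappa\eta,\gamma).$$
The pair $(\kappa\eta,\gamma)$ lies in Regime I, because $3L\kappa\eta=\gamma$ and $\kappa\eta\ge8L/T$. Hence $R(\eta,\gamma)\ge\kappa c'T/(3L)\ge c'T/(9000L^3)$. ∎

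## Appendix B: Proofs of the claims

### B.1 Proof of Lemma 9

In an accurate episode, $\mu_t\le u_t(x)\le\mu_t+\varepsilon$ and $1-w_t\le u_t(z)\le1$. The first pair of inequalities gives the bounds on $\xi_t$. Since $\hat V_t\ge0$, the minimum in Step 3 lies between $(1-\varepsilon)\hat V_t(s')$ and $\hat V_t(s')$, where $s'$ is the true successor.

Suppose $J_t=1$. The only nonzero cost estimate is $\hat c_t(x,0)=\xi_t/\eta$. Therefore $\beta_{t+1}=\beta_t+\xi_t$, $\hat Q_t(o,0)=0$ and $\eta\hat Q_t(o,1)\ge(1-\varepsilon)(1-p_t)\xi_t$. This gives
$$\alpha_{t+1}\le\alpha_t-(1-\varepsilon)(1-p_t)\xi_t .$$
Adding (4) proves the bound on $\rho_{t+1}$.

Suppose $J_t=0$. The trajectory visits $z$ and takes some action $a$ there, so
$$\hat V_t(z)=\frac{\theta\,\pi_t(a|z)}{u_t(z)\pi_t(a|z)+\gamma}\le2\theta .$$
Define $\zeta_t=\eta\hat Q_t(x,1)$, which lies between $(1-\varepsilon)\eta\hat V_t(z)$ and $\eta\hat V_t(z)$. Since $\hat Q_t(x,0)=0$, we have $\beta_{t+1}=\beta_t-\zeta_t$.

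Also, $\hat Q_t(o,0)\le2\Delta+\hat V_t(z)$ and $\eta\hat Q_t(o,1)\ge(1-\varepsilon)p_t\zeta_t$. By (2),
$$\alpha_{t+1}-\alpha_t\le2\eta\Delta+\eta\hat V_t(z)-(1-\varepsilon)p_t\zeta_t\le3\eta\theta .$$
By (4), $\ln(p_{t+1}/p_t)\le-(1-p_t)\zeta_t$. Adding this to the middle expression above gives
$$\rho_{t+1}-\rho_t\le2\eta\Delta+\big(1-(1-\varepsilon)^2\big)\eta\hat V_t(z)\le2\eta\Delta+4\varepsilon\eta\theta\le3\eta\Delta .$$

Finally, the Cauchy–Schwarz inequality gives
$$\mathbb E_t\zeta_t\ge(1-\varepsilon)\eta\theta(1-w_t)\sum_a\frac{\pi_t(a|z)^2}{\pi_t(a|z)+\gamma}\ge\frac{(1-\varepsilon)(1-w_t)}{1+2\gamma}\,\eta\theta\ge\frac{\eta\theta}2. \qquad ∎$$

### B.2 Proof of Lemma 10

For $v,v'\in[0,1]$,
$$e^{v-v'}\le e^v+e^{-v'}-1\le1+(e-1)(v-v'/e).$$
Condition 2 therefore implies $\mathbb E_te^{(U_t-D_t)/h}\le1$ when $X_t>\lambda$.

Let $Y_t=e^{(X_t-\lambda)/h}$ if condition 1 has not failed before episode $t$, and let $Y_t=0$ otherwise. For $t<\tau$, we have $\mathbb E_tY_{t+1}\le Y_t$ if $X_t>\lambda$, and $Y_{t+1}\le e$ otherwise. Thus $\mathbb EY_\tau\le1+eT$.

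Condition 1 fails in some episode with probability at most $1/T$. Since $e^{1/h}=T^3$, Markov's inequality gives
$$\Pr(X_\tau>\lambda+1)\le\frac1T+\frac{1+eT}{T^3}\le\frac2T. \qquad ∎$$

### B.3 Proof of Claim 1

In Phase 1, $\beta_t$ stays at $0$ and $\alpha_t$ never increases. Put $r_t=e^{\alpha_t}$, so that $r_t\le2\mu_t$. Let $\bar\eta=\eta\varphi\le1$ and $g=\gamma+L\bar\eta$.

With probability $\mu_t$, the value $r_t$ is multiplied by $e^{-\bar\eta/(\mu_t+\gamma)}$. Otherwise it is unchanged. Using $1-e^{-v}\ge v/(1+v)$, we get
$$\mathbb E_tr_{t+1}^L\le r_t^L\Big(1-L\bar\eta\,\frac{\mu_t}{\mu_t+g}\Big)\le(1-L\bar\eta)r_t^L+2gL\bar\eta\,r_t^{L-1}.$$
Let $\nu_t=(\mathbb Er_t^L)^{1/L}$. Jensen's inequality and then Bernoulli's inequality give
$$\nu_{t+1}^L\le\nu_t^L\big(1+L\bar\eta(2g/\nu_t-1)\big)\le\big((1-\bar\eta)\nu_t+2g\bar\eta\big)^L .$$
Phase 1 starts with $\nu_t=1$, so it ends with $\nu_t\le e^{-\bar\eta T_1}+2g$. By Markov's inequality, $r_t\le e\nu_t$ at that time with probability at least $1-1/T$.

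In Regime I, $e^{-\bar\eta T_1}+2g\le4\gamma\le e^2\gamma$. In Regime II, the same quantity is at most $1/T+2\gamma+2L\eta\theta\le m/10\le m/e^2$. ∎

### B.4 Proof of Claim 2

Fix a history up to the start of Phase 2 on which Claim 1 holds. For each regime we specify some inequalities. Let $\tau$ be the first episode of Phase 2 that is inaccurate or at whose start one of these inequalities fails. If there is none, let $\tau$ be the first episode of Phase 3.

We show that the inequalities hold at $\tau$ except with probability at most $6/T$. If they do, and all episodes are accurate, then $\tau$ is the first episode of Phase 3. Adding the failure probabilities $1/T$ for Claim 1 and $2/T$ for accuracy then proves the claim.

**Regime I.** The inequalities are
$$\alpha_t\le\ln\gamma+6,\qquad\beta_t\le10,\qquad\rho_t\le\ln\gamma+4 .$$
For $t<\tau$, we have $\mu_t\le e^6\gamma\le1/10$, so Lemma 9 applies. Together with (2), it gives
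$$e^{-7}\,\frac\eta\gamma\le\frac\eta{w_t+2\gamma}\le\xi_t\le\frac\eta\gamma\le h .$$
We apply Lemma 10 three times. Each time, $U_t,D_t\in[0,h]$, and condition 1 follows from Lemma 9 with no exceptional event.

*The bound on $\alpha_t$.* Take $\lambda=\ln\gamma+5$, $U_t=3\eta\theta$ and $D_t=0.9(1-p_t)\xi_tJ_t$. Suppose $\alpha_t>\lambda$. Then $p_t=e^{\rho_t-\alpha_t}\le1/e$ and $\mu_t\ge0.9e^5\gamma$, so $w_t\ge80\gamma$. Hence
$$\mathbb E_tD_t\ge0.9\Big(1-\frac1e\Big)\frac{\eta w_t}{w_t+2\gamma}\ge\frac\eta2\ge3U_t .$$

*The bound on $\beta_t$.* Take $\lambda=9$, $U_t=\xi_tJ_t$ and $D_t=\zeta_t$. Suppose $\beta_t>9$. By (3), $w_t\le e^{-5}\gamma$. Hence
$$3\,\mathbb E_tU_t\le3e^{-5}\eta\le\eta/40\le\mathbb E_tD_t .$$

*The bound on $\rho_t$.* Take $\lambda=\ln\gamma+3$, $U_t=3\eta\Delta+\varepsilon\xi_tJ_t$ and $D_t=G_t(\xi_t)J_t$. Here $D_t\le\xi_t^2/8\le h$. Since $w_t\xi_t\le\eta$ and $\varepsilon\le\Delta$, we have $\mathbb E_tU_t\le4\eta\Delta$.

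Suppose $\rho_t>\lambda$. Then $p_t=e^{\rho_t-\alpha_t}\ge e^{-3}$, so $-3\le\beta_t\le10$. It follows that $\sigma'(\beta_t+v)\ge e^{-12}$ for $v\in[0,\xi_t]$, and (4) gives $G_t(\xi_t)\ge e^{-13}\xi_t^2$. By (3), $w_t\ge e^{-8}\gamma$. Therefore
$$\mathbb E_tD_t\ge e^{-8}\gamma\cdot e^{-13}\cdot e^{-14}\frac{\eta^2}{\gamma^2}=e^3\eta\Delta\ge3\,\mathbb E_tU_t .$$

Each of the three inequalities thus fails at $\tau$ with probability at most $2/T$.

**Regime II.** Let $X_t=\rho_t+\beta_t/5$ if the decoy has been visited in Phase 2 before episode $t$, and let $X_t=-2L-1$ otherwise. The inequalities are
$$\alpha_t\le\ln m,\qquad X_t\le-2L .$$
For $t<\tau$, we have $\mu_t\le m$, so Lemma 9 applies and $\xi_t\ge\eta/(3m)=12L$.

Until the first visit to the decoy in Phase 2, $\beta_t\le0$. Consequently, for $t<\tau$,
$$\beta_t>0\quad\Longrightarrow\quad\rho_t\le-2L,\qquad w_t\le T^{-2},\qquad\alpha_t\le-2L+\ln2 . \tag{8}$$

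*The bound on $\alpha_t$.* Take $\lambda=\ln m-1$, $U_t=3\eta\theta$ and $D_t=hJ_t\mathbf 1[\alpha_t>\lambda]$. If $\alpha_t\le\lambda$, condition 1 is immediate from Lemma 9.

Suppose $\alpha_t>\lambda$. Since $m\ge1/T$, (8) forces $p_t\le1/2$. A visit to the decoy then lowers $\alpha_t$ by at least $0.45\xi_t\ge h$, so condition 1 holds here too. Moreover, $w_t\ge\mu_t/2\ge m/7$, and so
$$\mathbb E_tD_t\ge\frac{hm}7=\frac{\eta}{756L^2}\ge9\eta\theta=3U_t .$$

*The bound on $X_t$.* Take $\lambda=-2L-1$, $U_t=3\eta\Delta$ and $D_t=(\zeta_t/5)\mathbf 1[X_t>\lambda]$. The exceptional event is a visit to the decoy while $\beta_t>0$. By (8), it has conditional probability at most $T^{-2}$.

If the decoy is visited while $\beta_t\le0$, then $\rho_{t+1}\le\alpha_{t+1}\le-0.45\xi_t$ and $\beta_{t+1}\le\xi_t$. Hence $X_{t+1}\le-\xi_t/4\le-3L\le\lambda$, and $D_t=0$, so condition 1 holds. If the decoy is not visited, condition 1 follows from Lemma 9 and the definition of $X_t$. Finally, when $X_t>\lambda$,
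$$\mathbb E_tD_t\ge\eta\theta/10\ge9\eta\Delta=3U_t .$$

Each of the two inequalities thus fails at $\tau$ with probability at most $2/T$. ∎

### B.5 Proof of Claim 3

Let $\eta'=-\ln(1-\eta)$, so that $1/\eta-1\le1/\eta'\le1/\eta$. By (5), after $k$ episodes of Phase 3 we have $\mu_t\le e^6\gamma e^{\eta'k}$. Each episode of this phase contributes $1-\mu_t\ge0$.

Put $K=(\ln(1/\gamma)-6)/\eta'$. Then $K\le L/\eta\le T/8$, which is less than the length of Phase 3. Comparing the sum with an integral, the contribution is at least
$$\int_0^K\big(1-e^6\gamma e^{\eta'v}\big)\,dv\ \ge\ \frac{\ln(1/\gamma)-7}{\eta'}\ \ge\ \frac{\ln(1/\gamma)-8}{\eta}.$$
The last step uses $7\le\ln(1/\gamma)\le1/\eta$, which holds for large $T$ because $\eta\le\gamma\le L^{-3}$. ∎

## Appendix C: Potential analysis

### C.1 Proof of Theorem 2

Fix $\pi^*$. Call episode $t$ *good* if the conditions of Definition 1 hold at all times up to and including $t$. This is determined before episode $t$, and the good episodes form a prefix. The other episodes contribute at most $H$ to the expected regret, and there are none if the transitions are known.

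In a good episode, write
$$\langle q_t-q^*,c_t\rangle=\big(\langle q_t,c_t\rangle-\hat V_t(o)\big)+\big(\hat V_t(o)-\langle q^*,\hat c_t\rangle\big)+\langle q^*,\hat c_t-c_t\rangle .$$
All sums over $t$ below range over good episodes.

*The first term.* Let $l_t(s)=\min_{P'\in\mathcal P_t}\mu^{P',\pi_t}(s)$. The number $\hat V_t(o)$ is the value of $\pi_t$ for the costs $\hat c_t$ under some $P'\in\mathcal P_t$. Hence
$$\hat V_t(o)\ge\sum_{s,a}l_t(s)\pi_t(a|s)\hat c_t(s,a).$$
Since $q_t(s,a)\le u_t(s)\pi_t(a|s)$, the first term has conditional expectation at most
$$\sum_{s,a}q_t(s,a)\Big(1-\frac{l_t(s)\pi_t(a|s)}{u_t(s)\pi_t(a|s)+\gamma}\Big)\le\gamma SA+\sum_s\big(u_t(s)-l_t(s)\big).$$

To bound the last sum, replace $P$ by $P'\in\mathcal P_t$ one layer at a time. This gives
$$|\mu^{P',\pi_t}(s)-\mu_t(s)|\le\sum_{s',a'}q_t(s',a')\,\|P'(\cdot|s',a')-P(\cdot|s',a')\|_1 .$$
By (1) and the trivial bound $2$, each norm is at most $2\sqrt{S\iota/n_t(s',a')}$.

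For a pair visited $N$ times in total, the values $n_t^{-1/2}$ at its visits sum to at most $3\sqrt N$. There are $HT$ visits altogether. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E\sum_t\sum_s\big(u_t(s)-l_t(s)\big)\le4S\sqrt{S\iota}\cdot3\sqrt{SAHT}=12S^2\sqrt{AHT\iota}.$$
The left side is zero if the transitions are known.

*The second term.* We have $\hat Q_t(s,a)\le\hat c_t(s,a)+\langle P(\cdot|s,a),\hat V_t\rangle$. Multiplying by $q^*(s,a)$ and summing over pairs gives
$$\hat V_t(o)-\langle q^*,\hat c_t\rangle\le\sum_s\mu^*(s)\big\langle\pi_t(\cdot|s)-\pi^*(\cdot|s),\hat Q_t(s,\cdot)\big\rangle .$$
Since $\hat Q_t\ge0$, the inequality $e^{-v}\le1-v+v^2/2$ yields the usual exponential weights bound on every prefix of episodes:
$$\sum_t\big\langle\pi_t(\cdot|s)-\pi^*(\cdot|s),\hat Q_t(s,\cdot)\big\rangle\le\frac{\ln A}\eta+\frac\eta2\sum_t\sum_a\pi_t(a|s)\hat Q_t(s,a)^2 .$$

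Fix $(s,a)$. Let $f(s',a')$ be the probability of visiting $(s',a')$ when starting from $(s,a)$ and following $\pi_t$ under $P$. Backward induction gives
$$\hat Q_t(s,a)\le\sum_{s',a'}f(s',a')\hat c_t(s',a').$$
In particular, $\mathbb E_t\hat Q_t(s,a)\le H$.

Since $q_t(s',a')\ge q_t(s,a)f(s',a')$ and $f\le1$, each summand is at most $1/(q_t(s,a)+\gamma)$. At most $H$ summands are nonzero. It follows that
$$\mathbb E_t\sum_a\pi_t(a|s)\hat Q_t(s,a)^2\le H^2\sum_a\frac{\pi_t(a|s)}{\mu_t(s)\pi_t(a|s)+\gamma}\le H^2\min\Big\{\frac1\gamma,\frac A{\mu_t(s)+\gamma}\Big\}. \tag{9}$$

*The third term.* We have $\mathbb E_t\hat c_t(s,a)\le c_t(s,a)\,q_t(s,a)/(q_t(s,a)+\gamma)$. If all costs are at least $b\ge0$, then
$$\mathbb E_t\langle q^*,\hat c_t-c_t\rangle\le-\sum_s\mu^*(s)\frac{b\gamma}{\mu_t(s)+\gamma}. \tag{10}$$

*Combining the terms.* Recall that $\sum_s\mu^*(s)=H$. For (a), use the first bound in (9), and (10) with $b=0$. For (b), use the second bound in (9). The second-order and bias terms of episode $t$ then sum to at most
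$$\sum_s\mu^*(s)\,\frac{\eta H^2A/2-b\gamma}{\mu_t(s)+\gamma}\le0. \qquad ∎$$

### C.2 Proof of Corollary 3

Every trajectory contains exactly $H$ pairs, so the regret for $c_t$ is twice the regret for $(1+c_t)/2$. Apply Theorem 2(b) to the latter costs with $b=1/2$. With the stated parameters, both $H\ln A/\eta$ and $\gamma SAT$ equal $A\sqrt{H^3ST\ln A}$. ∎
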